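\documentclass[11pt,leqno]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\VV}{\mathcal V}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Lower bounds on the rates of projection methods\\
for a subspace and a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $U$ be a subspace and $V$ a closed convex set with
$s\,d_{U\cap V}\le d_V\le\sigma\,d_{U\cap V}$ on $U$, where $0<s<\sigma\le1$.
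For two subspaces, the best $s$ and $\sigma$ are the sines of the Friedrichs
angle and of the largest principal angle. In that case Bauschke, Bello Cruz,
Nghia, Phan and Wang obtained the rate $(\sigma^2-s^2)/(\sigma^2+s^2)$ by a
line search, and Chebyshev acceleration always improves on it. We consider all
deterministic projection methods with dimension-free error bounds, and prove
that for convex $V$ this rate can be improved if and only if $\sigma^2>s$.
The optimal rate is exactly $(1-s)/(1+s)$ whenever $\sigma^2\ge s(1+s)/2$.
For smaller $\sigma$ we determine its logarithm within a factor $3/2$. When
$\sigma^2\le s/2$, the line search is optimal up to a factor $1+4\sigma^4/s^2$
in the number of projections per digit. If only the upper bound on $d_V$ is
assumed, we find the exact minimax residual for every $\sigma<1$ and every
number of projections.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
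Primary 65K05, 90C25; Secondary 68Q17, 47H09, 65B99.}

\section{Introduction}

This paper is about the speed at which a point of $M:=U\cap V$ can be found
from projections onto $U$ and $V$. Suppose first that $U$ and $V$ are
subspaces with $\dim U\le\dim V$ and $U\not\subset V$. Let $\theta_F$ be their
Friedrichs angle and $\theta_p$ their largest principal angle, and put
$s:=\sin\theta_F$ and $\sigma:=\sin\theta_p$. Bauschke, Bello Cruz, Nghia,
Phan and Wang \cite[Theorems~3.7 and~4.5]{BBNPW} proved that the best partial
relaxation $(1-\mu)P_U+\mu P_UP_V$, as well as a parameter-free line-search
map $B_T$, converges with the rate
\begin{equation}\label{e:gS}
\gamma_S:=\frac{\sigma^2-s^2}{\sigma^2+s^2}.
\end{equation}
A small largest angle can thus make up for a small Friedrichs angle. They
suggested studying this method for more general pairs of sets.

Faster methods for subspaces have since been analyzed. F\"alt and Giselsson
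\cite{FG1} reached $(1-s)/(1+s)$ by relaxing both projections, and they noted
that $\gamma_S$ is the smaller number only if $\sigma^2<s$. Bello-Cruz
\cite{BC26} showed that \eqref{e:gS} is sharp for $B_T$, and that Chebyshev
semi-iteration has the rate $(\sigma-s)/(\sigma+s)$, which is at least as good
as both. Local accelerated rates are known for smooth manifolds \cite{FG2,ZC}
and for convex sets with a finite identification property \cite{FG2}.

Both angles keep their meaning when $V$ is only closed and convex, as the
constants in
\begin{equation}\label{e:EB}
s\,d_M(x)\le d_V(x)\le\sigma\,d_M(x)\qquad\mbox{for all }x\in U.
\end{equation}
In a product space these are, up to notation, the conditioning parameters of
Necoara, Richt\'arik and Patrascu \cite{NRP}. The map $B_T$ becomes the
extrapolated projection method of \cite{BCK}; rates for it in terms of $s$
alone are given in \cite{ABBIS}. A restarted fast gradient method \cite{NNG},
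applied to $d_V^2$, needs $O(1/s)$ projections per digit. The classical lower
bounds come from linear problems \cite{Nem}, so they cannot exceed the
Chebyshev rate. This leaves two questions. Can \eqref{e:gS} still be improved
when $V$ is convex? How much is a small $\sigma$ worth?

We answer the first question completely for deterministic methods with
dimension-free bounds: an improvement is possible if and only if $\sigma^2>s$
(Corollary~\ref{c:tri}). For the second, Theorem~\ref{t:main} shows that a
bound $\sigma^2\ge s(1+s)/2$ has no effect at all on the optimal rate, and
that $B_T$ is asymptotically optimal, constant included, as $\sigma^2/s\to0$.
Below the threshold $s(1+s)/2$ we do not obtain the exact rate, but the
logarithms of our bounds differ by a factor of at most $3/2$. When no lower
bound is assumed in \eqref{e:EB}, Theorem~\ref{t:res} gives the exact
worst-case residual of the best method for every $\sigma<1$.

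The main work is the construction of two families of cones, in
Lemma~\ref{l:cone} and in the proof of Theorem~\ref{t:res}. They are combined
with the resisting oracle technique of Nemirovsky and Yudin \cite{NY}; see
Drori \cite{Drori} for its use in an exact bound. The closest lower bound known
to us is due to Wang \cite{Wang}, who proved that Polyak's subgradient method
is minimax optimal for Lipschitz convex functions with an error bound. That
result does not apply here, since $d_V^2$ is smooth and $P_V$ may be evaluated
outside $U$. Indeed, Polyak's rate is far from optimal when $s$ is small and
$\sigma^2\gg s$.

Section~\ref{s:model} sets up the model and gives two upper bounds.
Section~\ref{s:chain} reduces lower bounds to two properties of a cone.
Linear rates are treated in Section~\ref{s:rate} and residuals in
Section~\ref{s:res}. Section~\ref{s:conc} lists what remains open.

{\bf Notation.} $X$ is a finite-dimensional Euclidean space and $U$ is a linear
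subspace of $X$. For a nonempty closed convex set $C$, we write $P_C$ for the
projection onto $C$ and $d_C$ for the distance to $C$. The polar of a cone $K$
is $K^\ominus$. For $0\le s<\sigma\le1$, the class $\VV(s,\sigma)$ consists of
the closed convex sets $V\subset X$ such that $M=U\cap V\ne\emptyset$ and
\eqref{e:EB} holds. The tangents of the two angles are $t:=s/\sqrt{1-s^2}$
and, if $\sigma<1$, $\tau:=\sigma/\sqrt{1-\sigma^2}$.

\section{Projection methods and two upper bounds}\label{s:model}

For subspaces as in the introduction and $x\in U$, we have
$d_V^2(x)=\la x-P_UP_Vx,x\ra$. The eigenvalues of $\Id-P_UP_V$ on $U$ are the
squared sines of the principal angles \cite[Section~3]{BBNPW}. Hence
$\sin\theta_F$ and $\sin\theta_p$ are indeed the best constants in
\eqref{e:EB}.

\begin{definition}[projection methods and rates]\label{d:method}
A \emph{projection method} is a deterministic rule that is given
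$X$, $U$, $s$, $\sigma$ and $x_0\in U$. At step $k=1,2,\ldots$ it selects
$y_k\in X$, receives $P_Vy_k$, and returns $x_k\in U$. Each choice may depend
in any way on the information available at that moment.

For $s>0$, a number $\mu\in[0,1)$ is a \emph{convergence rate} of the method
on $\VV(s,\sigma)$ if there is a constant $C$, independent of $X$, $U$,
$V\in\VV(s,\sigma)$ and $x_0$, such that
\[
d_M(x_k)\le C\mu^kd_M(x_0)\qquad\mbox{for all }k\ge1.
\]
The \emph{optimal rate} $\gamma(s,\sigma)$ is the infimum of the convergence
rates of all projection methods.
\end{definition}

Memory, arithmetic and projections onto $U$ are free in this model. It
therefore covers relaxed alternating projections, Douglas--Rachford,
circumcentered and Krylov-type methods, with their iterates projected onto $U$
for output. By linearity, the methods constructed below need only one
evaluation of $P_U$ per step. Note that $\gamma(s,\sigma)$ is nondecreasing in
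$\sigma$.

\begin{fact}[projections]\label{f:proj}
\emph{(\cite[Chapters~3 and~6]{BC})}
Let $V$ be a nonempty closed convex set, let $K$ be a nonempty closed convex
cone, and let $y\in X$.

{\bf (i)} With $w:=y-P_Vy$ we have $\la w,P_Vy-v\ra\ge0$, that is,
$\la w,y-v\ra\ge\|w\|^2$, for all $v\in V$. Moreover,
$P_V(P_Vy+\lambda w)=P_Vy$ for all $\lambda\ge0$.

{\bf (ii)} \emph{(Moreau)} $y-P_{K^\ominus}y=P_Ky$ and
$\|P_Ky\|=\max\{\la y,w\ra\mid w\in K,\ \|w\|\le1\}$.
\end{fact}

\begin{lemma}\label{l:geom}
Let $V\in\VV(s,\sigma)$.

{\bf (i)} If $y\in X$ and $w=y-P_Vy$, then $\|P_Uw\|\le\sigma\|w\|$.

{\bf (ii)} If $p\in V$, then $t\,d_M(P_Up)\le\|P_{U^\perp}p\|$.
\end{lemma}

\begin{proof}
(i) Take $c\in M$, $\lambda>0$ and $x:=c+\lambda P_Uw\in U$. By
Fact~\ref{f:proj}(i) and \eqref{e:EB},
\[
\la w,c-P_Vy\ra+\lambda\|P_Uw\|^2=\la w,x-P_Vy\ra\le\la w,x-P_Vx\ra
\le\|w\|\,\sigma\lambda\|P_Uw\|.
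\]
Divide by $\lambda$ and let $\lambda\to\infty$.

(ii) Put $c:=P_MP_Up$, $D:=\|P_Up-c\|$ and $x:=c+(P_Up-c)/(1-s^2)$. Then
$x\in U$ and $P_Mx=c$, so
\[
\frac{s^2D^2}{(1-s^2)^2}\le d_V^2(x)\le\|x-p\|^2
=\frac{s^4D^2}{(1-s^2)^2}+\|P_{U^\perp}p\|^2 .
\]
This rearranges to the claim.
\end{proof}

For $x\in U\setminus V$ define
\[
B_Tx:=(1-\mu_x)x+\mu_xP_UP_Vx,\qquad
\mu_x:=\frac{\|x-P_Vx\|^2}{\|x-P_UP_Vx\|^2},
\]
and put $B_Tx:=x$ on $M$. When $V$ is a subspace, this is the restriction to
$U$ of the map in \cite[Section~4]{BBNPW}. The next estimate is Polyak's
argument \cite{Polyak}; compare \cite{NRP}.

\begin{proposition}[line search]\label{p:B}
If $V\in\VV(s,\sigma)$ and $x\in U$, then $d_M(B_Tx)\le\gamma_B\,d_M(x)$,
where $\gamma_B:=\sqrt{1-s^2/\sigma^2}$.
\end{proposition}

\begin{proof}
Let $x\notin V$, $w:=x-P_Vx$, $a:=P_Uw$ and $c:=P_Mx$. Then
$\la a,x-c\ra\ge\|w\|^2>0$, so $B_Tx=x-\mu_xa$ is well defined. By
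Lemma~\ref{l:geom}(i) and \eqref{e:EB},
\[
\|B_Tx-c\|^2\le\|x-c\|^2-\frac{\|w\|^4}{\|a\|^2}
\le\|x-c\|^2-\frac{\|w\|^2}{\sigma^2}\le\gamma_B^2\|x-c\|^2.\qedhere
\]
\end{proof}

We also need the constant of \cite{FG1} for sets without any smoothness. The
following scheme and its potential function are patterned on accelerated
gradient methods \cite{Nes,VFL}.

\begin{proposition}[a rate independent of $\sigma$]\label{p:acc}
Let $s>0$, $V\in\VV(s,\sigma)$ and $\rho:=(1-s)/(1+s)$. Put $p_1:=P_Vx_0$,
$x_1:=P_Up_1$ and, for $k\ge1$,
\begin{align*}
y_{k+1}&:=\frac{1+\rho}2\,x_k+\frac{1-\rho}2\,P_Up_k
          -\frac{2\rho}{1-\rho}\,P_{U^\perp}p_k,\\
p_{k+1}&:=\rho p_k+(1-\rho)P_Vy_{k+1},\qquad
x_{k+1}:=(1+\rho)P_UP_Vy_{k+1}-\rho x_k .
\end{align*}
Then $d_M(x_k)\le t^{-1}\rho^{k-1}d_V(x_0)$ for all $k\ge1$.
\end{proposition}

\begin{proof}
By convexity $p_k\in V$. For $c\in M$ define
\[
\Lambda_k(c):=\|x_k-c\|^2-\|P_Up_k-c\|^2+t^{-2}\|P_{U^\perp}p_k\|^2,
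\]
and note that $t^{-2}=4\rho/(1-\rho)^2$. Write $y:=y_{k+1}$ and $v:=P_Vy$, and
expand $\Lambda_{k+1}(c)-\rho^2\Lambda_k(c)$. The first two terms contribute
\[
4\rho\|P_Uv-c\|^2-2\rho\big\la P_Uv-c,\,(1+\rho)(x_k-c)+(1-\rho)(P_Up_k-c)\big\ra
=4\rho\la P_Uv-c,P_U(v-y)\ra,
\]
and the third contributes $4\rho\la P_{U^\perp}v,P_{U^\perp}(v-y)\ra$. Their
sum is $4\rho\la v-c,v-y\ra\le0$. Hence, for every $c\in M$,
\[
\Lambda_k(c)\le\rho^{2k-2}\Lambda_1(c)
=\rho^{2k-2}t^{-2}\|P_{U^\perp}p_1\|^2\le\rho^{2k-2}t^{-2}d_V^2(x_0).
\]
For $c=P_MP_Up_k$, Lemma~\ref{l:geom}(ii) gives $\|x_k-c\|^2\le\Lambda_k(c)$.
\end{proof}

\section{Cones that reveal one coordinate per projection}\label{s:chain}

We write elements of $\RR^n\times\RR^{n+1}$ as $(a,b)$, with
$a=(a_1,\ldots,a_n)$ and $b=(b_0,\ldots,b_n)$. The first factor will be placed
in $U$ and the second in $U^\perp$.

\begin{definition}[chains]\label{d:chain}
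Let $0<\sigma<1$, let $K\subset\RR^n\times\RR^{n+1}$ be a nonempty closed
convex cone, and let $\bar u\in\RR^n$. We call $(K,\bar u)$ a
\emph{$\sigma$-chain} if the following hold.

{\bf (C1)} $\|a\|\le\sigma\|(a,b)\|$ for all $(a,b)\in K$.

{\bf (C2)} If $1\le k<n$ and $z=(u,v)$ satisfies $u_i=\bar u_i$ and $v_i=0$
for all $i\ge k$, then $(a,b):=P_Kz$ satisfies $a_i=b_i=0$ for all $i>k$.
\end{definition}

With such a cone we associate the function
\begin{equation}\label{e:phi}
\varphi(u):=\|P_K(u,0)\|=\max\{\la u,a\ra\mid(a,b)\in K,\ \|(a,b)\|\le1\},
\end{equation}
which is $\sigma$-Lipschitz by (C1).

\begin{remark}\label{r:C2}
To verify (C2), it suffices to find for each $w\in K$ some $w'\in K$ whose
coordinates of index greater than $k$ vanish and for which
$\la z,w'\ra=\la z,w\ra$ and $\|w'\|\le\|w\|$. Then $\|z-w'\|\le\|z-w\|$, so
$w=P_Kz$ forces $w=w'$.
\end{remark}

\begin{lemma}[resisting oracle]\label{l:resist}
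Let $(K,\bar u)$ be a $\sigma$-chain, and let $0\le s<\sigma$ satisfy
$\varphi(u)\ge s\|u\|$ for all $u$. Suppose that $1\le N<n$ and that $U$ and
$U^\perp$ have dimension at least $n+N+2$. For every projection method and
every $x_0\in U$ there are $V\in\VV(s,\sigma)$, $c\in M$ and orthonormal
vectors $e_1,\ldots,e_n\in U$ such that, with $u_i(x):=\la x-c,e_i\ra$,

{\bf (i)} $x_0-c=\sum_i\bar u_ie_i$, and $u_i(x_N)=\bar u_i$ for all $i>N$;

{\bf (ii)} $d_V(x)\ge\varphi(u(x))$ for all $x\in U$;

{\bf (iii)} $M=\{c\}$ if $s>0$.
\end{lemma}

\begin{proof}
After a translation along $U$ we may assume that $x_0=0$.

{\em Step 1: the set.} Take any orthonormal vectors $e_1,\ldots,e_n\in U$ and
$g,f_0,\ldots,f_n\in U^\perp$. Put $c:=-\sum_i\bar u_ie_i$,
$v_j(x):=\la x,f_j\ra$, $U':=U\cap\{e_1,\ldots,e_n\}^\perp$ and
\[
V:=\big\{x\in X\;\big|\;(u(x),v(x))\in K^\ominus,\ \
\la x,g\ra\ge t\|P_{U'}x\|\big\}.
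\]
Then $V-c$ is the orthogonal sum of a copy of $K^\ominus$, the circular cone
$L:=\{x'+\lambda g\mid x'\in U',\ \lambda\ge t\|x'\|\}$, and the remaining part
of $U^\perp$. Since $d_L(x')=s\|x'\|$ for $x'\in U'$, Fact~\ref{f:proj}(ii)
gives
\[
d_V^2(x)=\varphi(u(x))^2+s^2\|P_{U'}x\|^2\qquad\mbox{for all }x\in U.
\]
So on $U$ the function $d_V$ is $\sigma$-Lipschitz, vanishes at $c$, and is at
least $s\|x-c\|$. This proves $V\in\VV(s,\sigma)$, (ii) and (iii). Furthermore,
for all $y\in X$,
\begin{equation}\label{e:answer}
y-P_Vy=\sum_ia_ie_i+\sum_jb_jf_j+(\Id-P_L)\big(P_{U'}y+\la y,g\ra g\big),
\qquad(a,b)=P_K(u(y),v(y)).
\end{equation}
By rotational symmetry, the last term is a linear combination of $P_{U'}y$ and
$g$ whose coefficients depend only on $t$, $\|P_{U'}y\|$ and $\la y,g\ra$.

{\em Step 2: the vectors.} Fix $g$ and $f_0$ and run the method. When it
selects $y_k$, $k\le N$, choose unit vectors $e_k\in U$ and $f_k\in U^\perp$
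orthogonal to the vectors already chosen and to $y_1,\ldots,y_k$. After step
$N$, choose the remaining $e_i$ and $f_i$ in the same way, orthogonal to
$y_1,\ldots,y_N$ and $x_N$. The dimensions allow this, and (i) follows.

It remains to see that $P_Vy_k$ can be supplied at step $k$, before the later
vectors are fixed. Whatever they turn out to be, we have $u_i(y_k)=\bar u_i$
and $v_i(y_k)=0$ for $i\ge k$, and
$P_{U'}y_k=P_Uy_k-\sum_{i<k}\la y_k,e_i\ra e_i$. Thus $(a,b)$ and the last term
of \eqref{e:answer} are already determined. By (C2), the two sums in
\eqref{e:answer} involve only indices up to $k$. Hence all answers are true
projections onto the final set $V$.
\end{proof}

\section{The optimal convergence rate}\label{s:rate}

\subsection{A chain with two prescribed angles}

Let $0<s<\sigma<1$ and $\xi:=s^2/\sigma^2$. Define $r=r(s,\sigma)\in(0,1)$ by
\begin{equation}\label{e:r}
r^2=\Big(1-\frac{s^2}{\sigma^2}\Big)\big(1-\sigma^2(1+r)^2\big).
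\end{equation}
There is exactly one such $r$, because the right side decreases on $[0,1]$ and
its value at $0$ lies in $(0,1)$. Define $q>0$ and $\beta$ by
\[
q^2:=1-\sigma^2(1+r)^2=\frac{r^2}{1-\xi},\qquad\beta:=(1+r)(r+q^2).
\]
Then $r<q<1$. For $0\le j\le n$ and $1\le i\le n$ put
\[
\omega_{ji}:=\begin{cases}
0&\mbox{if }i<j,\\
r&\mbox{if }i=j,\\
\beta q^{2(i-j-1)}&\mbox{if }i>j\ge1,\\
\beta q^{2(i-1)}/(1-q^2)&\mbox{if }j=0,
\end{cases}
\qquad\mbox{and}\qquad\|a\|_j^2:=\sum_{i=1}^n\omega_{ji}a_i^2 .
\]
For every $i$ we have
\begin{equation}\label{e:col}
\sum_{j=0}^n\omega_{ji}=r+\frac{\beta}{1-q^2}
=r+\frac{r+q^2}{\sigma^2(1+r)}=\frac1{\sigma^2}-1 .
\end{equation}
For $a\in\RR^n$ and $1\le k\le n$, define the tail sums and the truncations
\[
\hat a_k:=\sum_{i=k}^nr^{i-k}a_i,\qquad\hat a_{n+1}:=0,\qquad
Q_ka:=(a_1,\ldots,a_{k-1},\hat a_k,0,\ldots,0).
\]
The tail sums of $Q_ka$ equal those of $a$ up to index $k$ and vanish after
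it. Moreover, $Q_n=\Id$, $Q_lQ_k=Q_{\min\{l,k\}}$ and
$a_k=\hat a_k-r\hat a_{k+1}$. Let $K$ be the closed convex cone of all $(a,b)$
such that
\begin{align}
b_j&\ge\|Q_ka\|_j&&(0\le j\le n,\ 1\le k\le n),\label{e:K1}\\
b_j&\ge\sqrt r\,\big(|\hat a_j|+|\hat a_{j+1}|\big)&&(1\le j\le n).\label{e:K2}
\end{align}
The constraints \eqref{e:K1} control the largest angle and are preserved by
truncation. The constraints \eqref{e:K2} ensure that truncation does not
increase the norm.

\begin{lemma}\label{l:cone}
With $\bar u:=(r,r^2,\ldots,r^n)$, the pair $(K,\bar u)$ is a $\sigma$-chain,
and $\varphi(u)\ge s\|u\|$ for all $u\in\RR^n$.
\end{lemma}

\begin{proof}
{\em Step 1: {\rm(C1)}.} By \eqref{e:K1} with $k=n$ and by \eqref{e:col}, every
$(a,b)\in K$ satisfies $\|b\|^2\ge(\sigma^{-2}-1)\|a\|^2$.

{\em Step 2: {\rm(C2)}.} Let $k$ and $z=(u,v)$ be as in (C2), and let
$w=(a,b)\in K$. Define
\[
w':=\big(Q_ka,\ (b_0,\ldots,b_{k-1},\sqrt r\,|\hat a_k|,0,\ldots,0)\big).
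\]
For $j<k$, each of the constraints \eqref{e:K1}--\eqref{e:K2} on $w'$ is one of
the constraints on $w$. For $j=k$ their right sides are $0$ or
$\sqrt r\,|\hat a_k|$, and for $j>k$ they are $0$. Hence $w'\in K$. Since
$\sum_{i\ge k}u_ia_i=r^k\hat a_k=u_k\hat a_k$ and $v_j=0$ for $j\ge k$, we have
$\la z,w'\ra=\la z,w\ra$. Finally, \eqref{e:K2} gives
\[
a_k^2+b_k^2\ge(\hat a_k-r\hat a_{k+1})^2+r\big(|\hat a_k|+|\hat a_{k+1}|\big)^2
\ge(1+r)\hat a_k^2,
\]
so $\|w'\|\le\|w\|$. Now apply Remark~\ref{r:C2}.

{\em Step 3: the lower bound on $\varphi$.} By \eqref{e:phi}, it suffices to
find for each $a$ some $b$ with $(a,b)\in K$ and $\|(a,b)\|=\|a\|/s$. Put
$\lambda:=(1+r)/\xi-1\ge r$ and $a_0:=0$, and define $b_j\ge0$ by
\[
b_j^2:=\lambda a_j^2+\frac1\xi\sum_{i>j}\omega_{ji}a_i^2\qquad(0\le j\le n).
\]
From \eqref{e:col} we obtain
\[
\|a\|^2+\|b\|^2=\Big(\frac{1+r}\xi+\frac{\sigma^{-2}-1-r}{\xi}\Big)\|a\|^2
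=\frac{\|a\|^2}{s^2}.
\]
Let $j<k\le n$. Then $\omega_{ji}=\omega_{jk}q^{2(i-k)}$ for $i\ge k$, and
$\sum_{l\ge0}(r/q)^{2l}=1/\xi$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{e:tail}
\omega_{jk}\hat a_k^2\le\frac1\xi\sum_{i\ge k}\omega_{ji}a_i^2 .
\end{equation}
As $\lambda\ge r$ and $\xi<1$, this proves \eqref{e:K1} for $k>j$.

Next let $j\ge1$. By \eqref{e:tail} with $k=j+1$, or trivially if $j=n$, we
have $b_j^2\ge\lambda a_j^2+\beta\hat a_{j+1}^2$. Since
$r+q^2=r(1+r-\xi)/(1-\xi)$, we also have
\[
\frac r\lambda+\frac{r(1+r)^2}\beta
=\frac{r\xi}{1+r-\xi}+\frac{(1+r)(1-\xi)}{1+r-\xi}=1 .
\]
A second use of the Cauchy--Schwarz inequality gives
\[
r\big(|\hat a_j|+|\hat a_{j+1}|\big)^2
\le r\big(|a_j|+(1+r)|\hat a_{j+1}|\big)^2
\le\lambda a_j^2+\beta\hat a_{j+1}^2\le b_j^2,
\]
which is \eqref{e:K2}. It implies \eqref{e:K1} for $k\le j$, because
$\|Q_ka\|_j$ is then $0$ or $\sqrt r\,|\hat a_j|$. Thus $(a,b)\in K$.
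\end{proof}

\begin{theorem}[lower bound]\label{t:lower}
Let $0<s<\sigma<1$ and $N\ge1$, and suppose that $U$ and $U^\perp$ have
dimension at least $3N+2$. For every projection method and every $x_0\in U$
there is a translated cone $V\in\VV(s,\sigma)$ such that $M$ is a single point
and
\[
d_M(x_N)\ge\frac{r^N}{\sqrt2}\,d_M(x_0)>0,
\]
where $r$ is given by \eqref{e:r}. Consequently,
$\gamma(s,\sigma)\ge r(s,\sigma)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:resist} to the chain of Lemma~\ref{l:cone} with $n=2N$. Then
$M=\{c\}$ and
\[
\|x_N-c\|^2\ge\sum_{i=N+1}^{2N}r^{2i}
=\frac{r^{2N}}{1+r^{2N}}\sum_{i=1}^{2N}r^{2i}
\ge\frac{r^{2N}}2\|x_0-c\|^2 .
\]
If $\mu$ is a convergence rate, then $C\mu^N\ge r^N/\sqrt2$ for all $N$, and so
$\mu\ge r$.
\end{proof}

\subsection{Comparison with the upper bounds}

Recall that $\rho=(1-s)/(1+s)$ and $\gamma_B=\sqrt{1-s^2/\sigma^2}$.

\begin{theorem}[optimal rate]\label{t:main}
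Let $0<s<\sigma\le1$ and $\gamma_0:=\min\{\rho,\gamma_B\}$.

{\bf (i)} If $\sigma^2\ge s(1+s)/2$, then
\[
\gamma(s,\sigma)=\frac{1-s}{1+s},
\]
and this rate is attained.

{\bf (ii)} If $\sigma^2\le s/2$, then
$\gamma_B^{\,1+4\sigma^4/s^2}\le\gamma(s,\sigma)\le\gamma_B$.

{\bf (iii)} In all cases,
\[
\gamma_0^{3/2}\le\gamma_0\sqrt{\frac{2\gamma_0}{1+\gamma_0}}
\le\gamma(s,\sigma)\le\gamma_0 .
\]
\end{theorem}

\begin{proof}
Propositions~\ref{p:B} and~\ref{p:acc} give all the upper bounds and the
attainment.

(i) By monotonicity we may assume that $\sigma^2=s(1+s)/2$, which lies in
$(s^2,1)$. Then $s^2/\sigma^2=\sigma^2(1+\rho)^2=2s/(1+s)=1-\rho$. Hence
$r=\rho$ solves \eqref{e:r}, and Theorem~\ref{t:lower} applies.

(ii) Here $\varepsilon:=4\sigma^4/s^2\le1$, so Bernoulli's inequality gives
$(1-\xi)^\varepsilon\le1-\varepsilon\xi=1-4\sigma^2$. By \eqref{e:r},
$r^2\ge(1-\xi)(1-4\sigma^2)\ge(1-\xi)^{1+\varepsilon}$.

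(iii) The number $\gamma_B$ increases with $\sigma$ and equals $\rho$ at
$\sigma^2=s(1+s)^2/4\in(s^2,1)$. By monotonicity we may assume that $\sigma^2$
is at most this value. Then $\gamma_0=\gamma_B\le\rho$, so that
$\sigma^2=s^2/(1-\gamma_0^2)$ and $s\le(1-\gamma_0)/(1+\gamma_0)$. Since
$r\le\gamma_0$ by \eqref{e:r},
\[
\sigma^2(1+r)^2\le s^2\,\frac{1+\gamma_0}{1-\gamma_0}
\le\frac{1-\gamma_0}{1+\gamma_0}.
\]
Inserting this in \eqref{e:r} gives $r^2\ge2\gamma_0^3/(1+\gamma_0)\ge\gamma_0^3$.
\end{proof}

We can now compare the optimal rate with \eqref{e:gS} for all values of the two
angles.

\begin{corollary}[when the rate $\gamma_S$ can be improved]\label{c:tri}
Let $0<s<\sigma\le1$. Then $\gamma(s,\sigma)<\gamma_S$ if $\sigma^2>s$,
$\gamma(s,\sigma)=\gamma_S$ if $\sigma^2=s$, and $\gamma(s,\sigma)>\gamma_S$ if
$\sigma^2<s$. Moreover, $\gamma(s,\sigma)>(\sigma-s)/(\sigma+s)$ unless
$\sigma=1$.
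\end{corollary}

\begin{proof}
Note that $\gamma_S=(1-\xi)/(1+\xi)$ with $\xi=s^2/\sigma^2$.

{\em Case 1:} $\sigma^2\ge s(1+s)/2$. Then $\gamma(s,\sigma)=(1-s)/(1+s)$, and
$s-\xi$ has the sign of $\sigma^2-s$. This gives the comparison with $\gamma_S$.

{\em Case 2:} $\sigma^2<s(1+s)/2$. Then $\sigma^2<s$, and we show that
$r>\gamma_S$. By \eqref{e:r}, this means
$\gamma_S^2<(1-\xi)(1-\sigma^2(1+\gamma_S)^2)$, which simplifies to
$4\sigma^2<3\xi+\xi^2$. We have $\xi>2s/(1+s)$, and $(1+s)^3\le3+5s$ on $[0,1]$
by convexity. Hence
\[
3\xi+\xi^2>\frac{2s(3+5s)}{(1+s)^2}\ge2s(1+s)>4\sigma^2 .
\]

In both cases $\gamma(s,\sigma)\ge\min\{\rho,\gamma_S\}$, and this minimum
exceeds $(\sigma-s)/(\sigma+s)$ if $\sigma<1$.
\end{proof}

\begin{remark}[number of projections]
A rate $\mu$ corresponds to $1/|\log\mu|$ projections for each reduction of the
error by a factor $e$. By Theorem~\ref{t:main}(ii), when $\sigma^2\le s/2$ no
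method improves on the guarantee of $B_T$ by more than a factor
$1+4\sigma^4/s^2$, although $B_T$ uses neither memory nor the angles. By (iii),
the better of Propositions~\ref{p:B} and~\ref{p:acc} is always within a factor
$3/2$ of optimal, and the factor given by (iii) tends to $5/4$ as
$\gamma_0\to1$. For example, let $\sigma=s^{3/4}$ and $s\to0$. Chebyshev
semi-iteration on subspaces needs about $\frac12s^{-1/4}$ projections. On
convex sets the optimal number is $(2+o(1))s^{-1/2}$.
\end{remark}

\section{The exact residual in terms of the largest angle}\label{s:res}

We now take $s=0$, so that only the largest angle is restricted, and we measure
the residual $d_V(x_N)$. Let $0<\sigma<1$. Define $G_0:=0$,
$W_k:=\sqrt{G_k^2+\tau^{-2}}$ and
\begin{equation}\label{e:G}
G_{k+1}:=\begin{cases}
\tau^2G_k+(1+\tau^2)W_k&\mbox{if }2\tau^2G_k\le1-\tau^2,\\
G_k+2&\mbox{otherwise.}
\end{cases}
\end{equation}
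For $N\ge1$ put
\[
\nu_N:=\min\{\tau^2,1/G_N\},\qquad
H_N:=\sqrt{(1+\nu_N)(G_N^2+1/\nu_N)} .
\]

\begin{theorem}[minimax residual]\label{t:res}
Let $0<\sigma<1$.

{\bf (i)} There is a projection method such that $d_V(x_N)\le d_M(x_0)/H_N$ for
all $N\ge1$, all $V\in\VV(0,\sigma)$ and all $x_0\in U$.

{\bf (ii)} Let $N\ge1$, and suppose that $U$ and $U^\perp$ have dimension at
least $2N+3$. For every projection method and every $x_0\in U$ there is
$V\in\VV(0,\sigma)$ with $d_V(x_N)\ge d_M(x_0)/H_N>0$.
\end{theorem}

\begin{proof}
(i) For $k\ge0$ let
\[
\kappa_k:=\max\Big\{0,\ 1-\tau^2-(1+\tau^2)\frac{G_k}{W_k}\Big\}\in[0,1),\qquad
\mu_k:=2+\frac{\kappa_k}{\tau^2},\qquad
\delta_k:=\sqrt{\mu_k(2-\kappa_k)} .
\]
The second entry of the maximum is nonnegative exactly in the first case of
\eqref{e:G}, and then $\delta_k=(1+\tau^2)/(\tau^2W_k)$. In the second case
$\kappa_k=0$ and $\delta_k=2$. Either way,
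$G_{k+1}=(1-\kappa_k)G_k+\delta_k$. Start from $z_0:=x_0$ and $p_0:=0$, and
iterate
\begin{align*}
y_{k+1}&:=z_k-\frac{\delta_kG_k}{\mu_k}P_{U^\perp}p_k,\qquad
z_{k+1}:=z_k-\mu_kP_U(y_{k+1}-P_Vy_{k+1}),\\
p_{k+1}&:=\frac{(1-\kappa_k)G_kp_k+\delta_kP_Vy_{k+1}}{G_{k+1}} .
\end{align*}
Since $G_0=0$, we have $p_k\in V$ for all $k\ge1$. Let $c:=P_Mx_0$,
$h_k:=P_{U^\perp}p_k$ and $\Phi_k:=\|z_k-c\|^2+G_k^2\|h_k\|^2$. Write
$w:=y_{k+1}-P_Vy_{k+1}=a+b$ with $a\in U$ and $b\in U^\perp$. Using
$\delta_k^2/\mu_k=2-\kappa_k$, we find $G_{k+1}h_{k+1}=-G_kh_k-\delta_kb$.
Fact~\ref{f:proj}(i) and Lemma~\ref{l:geom}(i) then give
\begin{align*}
\Phi_{k+1}-\Phi_k
&=-2\mu_k\la w,y_{k+1}-c\ra+\mu_k^2\|a\|^2+\mu_k(2-\kappa_k)\|b\|^2\\
&\le\mu_k\kappa_k\big(\tau^{-2}\|a\|^2-\|b\|^2\big)\le0 .
\end{align*}
Hence $\Phi_N\le d_M^2(x_0)$.

Abbreviate $G:=G_N$, $\nu:=\nu_N$ and $\vartheta:=1/(1+\nu G^2)$, and let the
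method return
\[
x_N:=\vartheta z_N+(1-\vartheta)P_Up_N .
\]
For the analysis only, now write $w:=x_N-P_Vx_N=a+b$ with $a\in U$ and
$b\in U^\perp$. Apply Fact~\ref{f:proj}(i) with the point
$\vartheta c+(1-\vartheta)p_N\in V$ to obtain
\[
\|w\|^2\le\vartheta\la a,z_N-c\ra-(1-\vartheta)\la b,h_N\ra
\le\vartheta\big(\|a\|^2+\nu^2G^2\|b\|^2\big)^{1/2}\Phi_N^{1/2}.
\]
Either $\nu G=1$, or else $\nu G<1$, $\nu=\tau^2$ and
$\|a\|^2\le\nu\|w\|^2/(1+\nu)$. In both cases
\[
\vartheta^2\big(\|a\|^2+\nu^2G^2\|b\|^2\big)
\le\vartheta^2\,\frac{\nu(1+\nu G^2)}{1+\nu}\|w\|^2=\frac{\|w\|^2}{H_N^2}.
\]
Thus $\|w\|\le d_M(x_0)/H_N$.

(ii) {\em Step 1: the coefficients.} We choose positive numbers
$\alpha_j,\eta_j$ for $1\le j\le N$ such that, with
$m_j:=\eta_j+\alpha_j^2/\eta_j$, $S_j:=\sum_{i\le j}m_i^2$ and $S_0:=0$,
\begin{equation}\label{e:coef}
\alpha_j^2\le\tau^2(S_{j-1}+\eta_j^2)\qquad\mbox{and}\qquad
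S_j\sum_{i\le j}\alpha_i^{-2}=G_j^2 .
\end{equation}
For $j=1$ take $\eta_1:=1$ and $\alpha_1:=\min\{\tau,1\}$. For $j\ge2$ write
$G:=G_{j-1}>0$ and $W:=W_{j-1}$, and seek
$(\alpha_j,\eta_j)=\sqrt{S_{j-1}}\,(\alpha,\eta)$. Then \eqref{e:coef} becomes
\[
\alpha^2\le\tau^2(1+\eta^2)\qquad\mbox{and}\qquad
\Pi:=\big(1+(\eta+\alpha^2/\eta)^2\big)(G^2+\alpha^{-2})=G_j^2 .
\]
If $2\tau^2G>1-\tau^2$, take $\alpha^2=\eta^2=1/(2G)$. The inequality holds, and
$\Pi=(G+2)^2$. Otherwise take $\eta^2=\tau^2W/((1+\tau^2)G)$ and
$\alpha^2=\tau^2(1+\eta^2)$. The first factor of $\Pi$ is then
$(1+\eta^2)\big((1+\tau^2)^2+\tau^4/\eta^2\big)$, and so
\[
\Pi=\big((1+\tau^2)^2+\tau^4/\eta^2\big)(W^2+G^2\eta^2)
=\big((1+\tau^2)W+\tau^2G\big)^2 .
\]
This establishes \eqref{e:coef}. Finally put $n:=N+1$,
$\alpha_n:=\sqrt{\nu_NS_N}$ and $\eta_n:=0$. The inequality in \eqref{e:coef}
then holds for $j=n$ as well.

{\em Step 2: the chain.} For $1\le j\le n$ let $w^j:=(a^j,b^j)$, where $a^j$ is
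$\alpha_j$ times the $j$th unit vector and
\[
b^j:=(0,m_1,\ldots,m_{j-1},\eta_j,0,\ldots,0).
\]
Let $K$ be the closed convex cone of nonnegative combinations of
$w^1,\ldots,w^n$, and let $\bar u_i:=1/\alpha_i$. Consider
$w=(a,b)=\sum_j\lambda_jw^j$ with all $\lambda_j\ge0$. The vectors $b^j$ have
nonnegative entries, so \eqref{e:coef} gives
\[
\tau^2\|b\|^2\ge\tau^2\sum_j\lambda_j^2\|b^j\|^2
\ge\sum_j\lambda_j^2\alpha_j^2=\|a\|^2 .
\]
This is (C1). Let $k$ and $z$ be as in (C2), and put
$w':=\sum_j\lambda_jw^{\min\{j,k\}}\in K$. For $j>k$, the vector $w^j-w^k$ is
supported on the indices $i\ge k$. It is therefore orthogonal to
$w^1,\ldots,w^{k-1}$, and
\[
\la w^j-w^k,w^k\ra=-\alpha_k^2+(m_k-\eta_k)\eta_k=0,\qquad
\la w^j-w^k,z\ra=\alpha_j\bar u_j-\alpha_k\bar u_k=0 .
\]
Hence $w-w'$ is orthogonal to both $w'$ and $z$, and Remark~\ref{r:C2} gives
(C2).

{\em Step 3: the bound.} Apply Lemma~\ref{l:resist} with $s=0$. Both $x=x_0$
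and $x=x_N$ satisfy $u_n(x)=1/\alpha_n$, so \eqref{e:phi} yields
$d_V(x)\ge\varphi(u(x))\ge1/\|w^n\|$. In particular $d_M(x_0)>0$. By
\eqref{e:coef},
\[
\|w^n\|^2\|\bar u\|^2=(1+\nu_N)S_N\cdot\frac{G_N^2+1/\nu_N}{S_N}=H_N^2 .
\]
Since $d_M(x_0)\le\|x_0-c\|=\|\bar u\|$, the claim follows.
\end{proof}

\begin{remark}\label{r:res}
If $\tau\ge1$, that is, if the bound on the largest angle is at least $\pi/4$,
then $H_N=2N+1$. For fixed $N$, we have $\sigma H_N\to\sqrt{N+1}$ as
$\sigma\to0$. In general
\begin{equation}\label{e:head}
H_N\le2N+1+\tau^{-2}.
\end{equation}
Indeed, the map $G_k\mapsto G_{k+1}$ in \eqref{e:G} is continuous and
increasing, which gives $G_N\le2N+1/(2\tau^2)$, and
$H_N\le\max\{G_N,\tau^{-2}\}+1$. For subspaces, Chebyshev polynomials achieve
the residual $\sigma\,d_M(x_0)/(2N+1)$; see \cite{Nem}. There a small largest
angle improves the bound by the factor $\sigma$ for every $N$. For convex sets,
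\eqref{e:head} shows that it is worth at most a head start of $1/(2\tau^2)$
projections.
\end{remark}

\section{Conclusion}\label{s:conc}

For a subspace and a convex set satisfying \eqref{e:EB}, and for deterministic
methods with dimension-free bounds, the rate \eqref{e:gS} of \cite{BBNPW} can
be improved exactly when $\sigma^2>s$. The optimal rate does not depend on
$\sigma$ once $\sigma^2\ge s(1+s)/2$, and the line-search map $B_T$ is
asymptotically optimal as $\sigma^2/s\to0$. The minimax residual has been found
exactly for every $\sigma<1$.

The exact value of $\gamma(s,\sigma)$ for $\sigma^2<s(1+s)/2$ remains open. So
does the smallest value of $\sigma^2$ beyond which
$\gamma(s,\sigma)=(1-s)/(1+s)$; Proposition~\ref{p:B} and
Theorem~\ref{t:main} place it between $s(1+s)^2/4$ and $s(1+s)/2$. Our lower
bounds use a dimension proportional to the number of projections, and they do
not cover randomized methods.

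\begin{thebibliography}{99}\small

\bibitem{ABBIS} R.~Arefidamghani, R.~Behling, Y.~Bello-Cruz, A.N.~Iusem and
L.-R.~Santos, The circumcentered-reflection method achieves better rates than
alternating projections, arXiv:2007.14466.

\bibitem{BBNPW} H.H.~Bauschke, J.Y.~Bello Cruz, T.T.A.~Nghia, H.M.~Phan and
X.~Wang, Optimal rates of convergence of matrices with applications,
arXiv:1407.0671.

\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BCK} H.H.~Bauschke, P.L.~Combettes and S.G.~Kruk, Extrapolation
algorithm for affine-convex feasibility problems, \emph{Numer.\ Algorithms} 41
(2006), 239--274.

\bibitem{BC26} Y.~Bello-Cruz, On the sharp linear convergence rate of the
circumcentered-reflection method on subspaces, arXiv:2606.07888.

\bibitem{Drori} Y.~Drori, The exact information-based complexity of smooth
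convex minimization, \emph{J.~Complexity} 39 (2017), 1--16.

\bibitem{FG1} M.~F\"alt and P.~Giselsson, Optimal convergence rates for
generalized alternating projections, arXiv:1703.10547.

\bibitem{FG2} M.~F\"alt and P.~Giselsson, Generalized alternating projections
on manifolds and convex sets, arXiv:2101.07286.

\bibitem{NNG} I.~Necoara, Yu.~Nesterov and F.~Glineur, Linear convergence of
first order methods for non-strongly convex optimization, \emph{Math.\
Program.} 175 (2019), 69--107.

\bibitem{NRP} I.~Necoara, P.~Richt\'arik and A.~Patrascu, Randomized projection
methods for convex feasibility problems: conditioning and convergence rates,
arXiv:1801.04873.

\bibitem{Nem} A.S.~Nemirovsky, Information-based complexity of linear operator
equations, \emph{J.~Complexity} 8 (1992), 153--175.

\bibitem{NY} A.S.~Nemirovsky and D.B.~Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}, Wiley, 1983.

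\bibitem{Nes} Yu.~Nesterov, \emph{Introductory Lectures on Convex
Optimization}, Kluwer, 2004.

\bibitem{Polyak} B.T.~Polyak, Minimization of unsmooth functionals, \emph{USSR
Comput.\ Math.\ Math.\ Phys.} 9 (1969), 14--29.

\bibitem{VFL} B.~Van Scoy, R.A.~Freeman and K.M.~Lynch, The fastest known
globally convergent first-order method for minimizing strongly convex
functions, \emph{IEEE Control Syst.\ Lett.} 2 (2018), 49--54.

\bibitem{Wang} A.L.~Wang, Optimal subgradient methods for Lipschitz convex
optimization with error bounds, arXiv:2512.13863.

\bibitem{ZC} D.~Zheng and S.~Chen, Polynomial acceleration of alternating
projections: Chebyshev acceleration, convergence rates, and retractions,
arXiv:2610.06150.

\end{thebibliography}

\end{document}
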